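# A Short Proof of the Scenario Approximation Theorem for Linear Matrix Inequalities with Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m\times m$ linear matrix inequality, affinely perturbed by $k$ independent standard Gaussian variables, is required to hold with probability at least $1-\epsilon$. By a result of Nemirovski, this chance constraint can be replaced, with confidence $1-\delta$ and moderate conservativeness, by the inequalities corresponding to a sample of perturbations enlarged by a factor $O(\sqrt{\ln(1/\epsilon)})$. We give a short, self-contained proof which uses neither Gaussian isoperimetry nor nets. For $\epsilon,\delta\le 1/4$ it gives explicit constants and the sample size $O(m^2k+\ln(1/\delta))$, in place of $O(m^2k\ln k+\ln(1/\delta))$.

## 1 The problem

Our subject is the Linear Matrix Inequality (LMI)

$$A_{\xi,\sigma}(x)=A_0(x)+\sigma\sum_{i=1}^k\xi_iA_i(x)\succeq 0, \tag{1}$$

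in which

- $x\in\mathbf R^n$ is the decision, and $A_0,\dots,A_k$ are affine maps into the space $\mathbf S^m$ of symmetric $m\times m$ matrices;
- $\xi\sim\mathcal N(0,I_k)$ is the noise, and $\sigma\ge0$ is its level.

No nondegeneracy of $A_0(x)$ is assumed. One would like to optimize over the feasible set of the *chance constraint*,

$$\mathcal X[\sigma,\epsilon]=\big\{x:\ \mathrm{Prob}\{A_{\xi,\sigma}(x)\succeq0\}\ge1-\epsilon\big\}.$$

Since this set is hard to work with, one draws independent *scenarios* $\xi^1,\dots,\xi^S\sim\mathcal N(0,I_k)$, fixes a *safety parameter* $\Theta$, and uses instead the random convex set

$$\mathcal Y_{\Theta\sigma}=\big\{x:\ A_{\xi^s,\Theta\sigma}(x)\succeq0,\ s=1,\dots,S\big\}.$$

Given an objective $e^Tx$ and a deterministic set $\mathcal X\subset\mathbf R^n$, the true and the approximate optimal values are

$$c_*(\sigma,\epsilon)=\inf\{e^Tx:x\in\mathcal X\cap\mathcal X[\sigma,\epsilon]\},\qquad c^*=\inf\{e^Tx:x\in\mathcal X\cap\mathcal Y_{\Theta\sigma}\},$$

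with $\inf\emptyset=+\infty$. Two questions arise. Is the approximation *safe*, in the sense that all points of $\mathcal Y_{\Theta\sigma}$ satisfy the chance constraint? And how *conservative* is it?

## 2 The results

### 2.1 Safety and conservativeness

For general convex programs, Calafiore and Campi [3] proved that the optimal solution of a scenario program is safe with high confidence, using a sample whose size grows like $1/\epsilon$. Nemirovski [11, Proposition 1] found that for (1), enlarging the scenarios makes the sample size independent of $\epsilon$. The idea was developed further by Nemirovski and Shapiro [12], and a related scaling is analyzed asymptotically in [5]. We prove Nemirovski's proposition in the following form. (The analytical approximations also presented in [11] are not considered here.)

**Proposition 1** *Consider the LMI (1) with $\xi\sim\mathcal N(0,I_k)$, and let $0<\epsilon,\delta\le1/4$.*

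(i) *If $\Theta\ge250\sqrt{\ln(1/\epsilon)}$ and*

$$S\ge 30\ln(1/\delta)+\begin{cases}50\,km(m+1),&k\ge2,\\ 0,&k=1,\end{cases} \tag{2}$$

*then $\mathcal Y_{\Theta\sigma}\subset\mathcal X[\sigma,\epsilon]$ with probability at least $1-\delta$.*

(ii) *Let $\Theta>0$ and $S\ge1$ be arbitrary, and let*

$$\kappa\ge4\sqrt{1+\frac{\ln(S/\delta)}{\ln(1/\epsilon)}}. \tag{3}$$

*Then each fixed $x\in\mathcal X[\kappa\Theta\sigma,\epsilon]$ lies in $\mathcal Y_{\Theta\sigma}$ with probability at least $1-\delta$.*

*In particular, let $\Theta=250\sqrt{\ln(1/\epsilon)}$, and let $S$ satisfy (2) with $\delta/2$ in place of $\delta$. Then, with probability at least $1-\delta$, all feasible solutions of the scenario problem are feasible for the chance constrained problem, and*

$$c_*(\sigma,\epsilon)\le c^*\le c_*\Big(1000\,\sigma\sqrt{\ln(1/\epsilon)+\ln(2S/\delta)},\ \epsilon\Big). \tag{4}$$

### 2.2 Comparison with the original statement

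Condition (2) follows from $S\ge145[m^2k\ln k+\ln(1/\delta)]$, and (3) follows from $\kappa\ge5\sqrt{\ln(S/\delta)}$. Thus (i) and (ii) contain the corresponding claims of [11].

For the sample size used in [11] we have $\ln(2S/\delta)\le O(1)\ln(mk/\delta)$. The factor multiplying $\sigma$ in (4) is then at most

$$O(1)\sqrt{\ln(1/\epsilon)+\ln(mk/\delta)}\le O(1)\lambda,\qquad \lambda=\sqrt{\ln(1/\epsilon)\ln(mk/\delta)}.$$

In [11] this factor is printed as $\lambda$, with the absolute constant suppressed. Our factor is below $\lambda$ itself once both logarithms exceed an absolute constant.

In general the constant cannot be dropped. Take $\sigma=1$, $\epsilon=1/5$ and the scalar constraint $1-\xi x\ge0$, and minimize $-x$ over $x\ge0$. Then $c_*(\lambda,\epsilon)=-1/(\lambda z)$, where $z=0.841\ldots$ is the $4/5$-quantile of $\mathcal N(0,1)$. For any $\Theta\ge1$, we have $c^*>c_*(\lambda,\epsilon)$ whenever $\xi^1>\lambda z$. As $\delta\to0$ this event has probability $\delta^{(z^2\ln 5)/2+o(1)}$, which exceeds $\delta$ because $(z^2\ln5)/2<0.6$.

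### 2.3 What is simplified

A proof of (i) has two tasks. It must turn a constant violation probability into $\epsilon$ by reducing the noise, and it must treat all $x$ simultaneously.

In [11], the first task is handled by a consequence of the Gaussian isoperimetric inequality [1], and the second is not written out. We do not know of a complete published proof of the proposition in this form. The standard tool for the second task is the argument of Bourgain, Lindenstrauss and Milman [2] (see also [7]) for comparing an empirical norm with its expectation. It proves deviation bounds for sums of unbounded random variables, applies them on a net, derives a uniform upper bound by successive approximation, and uses that bound to extend the lower bound from the net to the whole sphere.

Below, the first task takes one application of Jensen's inequality. The second takes one application of Markov's inequality to a volume, and the only sums to be estimated are binomial. No isoperimetric or concentration theorem is quoted, and no net or uniform upper bound is needed. The contribution is this simpler proof; we do not claim that the improved rates are beyond the older methods.

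## 3 The techniques

### 3.1 Dilating a convex set

Up to constants, the next bound is classical [1, 6, 9]. Our proof is a variant of Fernique's [6]. He uses the independence of the sum and the difference of two Gaussian vectors, and iterates. We use the independence of the mean and the residuals of many Gaussian vectors, which makes iteration unnecessary.

**Lemma 1** *Let $\xi\sim\mathcal N(0,I_k)$, and let $B\subset\mathbf R^k$ be closed and convex with $\mathrm{Prob}\{\xi\notin B\}\le p$, where $0<p\le1/4$. Then for every positive integer $r$ and every $t\ge4\sqrt r$,*

$$\mathrm{Prob}\{\xi\notin tB\}\le p^r.$$

**Proof.** The sets $B$ and $-B$ each have probability at least $3/4$, so they intersect, and $0\in B$ by convexity. Hence $tB$ grows with $t$, and we may take $t=4\sqrt r$.

Let $\eta^1,\dots,\eta^{4r}$ be independent copies of $\xi$. Let $\bar\eta$ be their mean, and let $\nu$ be the number of them lying outside $B$. Each vector $\bar\eta-\eta^j$ is jointly Gaussian with $\bar\eta$ and uncorrelated with it, hence independent of it. It is distributed as $\sqrt{1-1/(4r)}\,\xi$, so it lies in $B$ with probability at least $3/4$.

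If $\bar\eta\notin2B$ and $\bar\eta-\eta^j\in B$, then $\eta^j\notin B$, because $B+B=2B$. Therefore $\mathbf E\{\nu\mid\bar\eta\}\ge3r$ on the event $\bar\eta\notin2B$. By Jensen's inequality, applied conditionally on $\bar\eta$, and by the independence of the $\eta^j$,

$$p^{-3r}\,\mathrm{Prob}\{\bar\eta\notin2B\}\le\mathbf E\{p^{-\nu}\}\le(1+p\cdot p^{-1})^{4r}=16^r.$$

Since $\bar\eta$ is distributed as $\xi/(2\sqrt r)$, we get $\mathrm{Prob}\{\xi\notin4\sqrt rB\}\le(16p^3)^r\le p^r$. ∎

### 3.2 One sample for all LMIs

For $H=(H_1,\dots,H_k)$ in the space $(\mathbf S^m)^k$, whose dimension is $D=km(m+1)/2$, put

$$H[\xi]=\sum_{i=1}^k\xi_iH_i,\qquad f_H(\xi)=\max\{0,\lambda_{\max}(H[\xi])\},\qquad \|H\|=\big(\mathbf E\{f_H^2(\xi)\}\big)^{1/2}.$$

The function $f_H(\xi)$ is continuous, and is subadditive and positively homogeneous in each of $H$ and $\xi$. Also $f_{-H}(\xi)=f_H(-\xi)$, and $f_H\equiv0$ only if $H=0$. Hence $\|\cdot\|$ is a norm.

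The next lemma is a one-sided Gaussian analogue of the inequality of [2]. Its proof counts exceedances of a level, as in the small-ball method [8]. It averages over perturbations of a point instead of rounding to a net, as in PAC-Bayesian arguments [4, 10, 13]. Volume also replaces nets in Szarek's proof of Kashin's theorem [14].

**Lemma 2** *If $0<\delta\le1/4$ and $S$ satisfies (2), then with probability at least $1-\delta$,*

$$\|H\|\le26\max_{s\le S}f_H(\xi^s)\quad\text{for all }H\in(\mathbf S^m)^k. \tag{5}$$

**Proof.** We first note that

$$\|U\|\le1\ \Rightarrow\ \mathrm{Prob}\{f_U(\xi)>4\}\le\tfrac1{16},\qquad\quad \|V\|\ge25\ \Rightarrow\ \mathrm{Prob}\{f_V(\xi)>5\}>\tfrac14. \tag{6}$$

The first implication is Chebyshev's inequality. If the conclusion of the second fails, then Lemma 1, applied to $B=\{f_V\le5\}$, gives

$$\|V\|^2\le400\sum_{r\ge0}\mathrm{Prob}\{f_V^2(\xi)>400r\}\le400\sum_{r\ge0}4^{-r}<25^2.$$

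Let $N_t(H)$ be the number of indices $s$ with $f_H(\xi^s)>t$. Consider the two random sets on which the sample misrepresents (6):

$$\mathcal U=\{U:\|U\|\le1,\ N_4(U)\ge S/7\},\qquad \mathcal V=\{V:25\le\|V\|\le27,\ N_5(V)<S/7\}.$$

For fixed $U$ and $V$ the counts are binomial. By (6) and Markov's inequality for $2^{N_4(U)}$ and $2^{-N_5(V)}$,

$$\mathrm{Prob}\{U\in\mathcal U\}\le\big(\tfrac{17}{16}\,2^{-1/7}\big)^S\le e^{-S/30},\qquad \mathrm{Prob}\{V\in\mathcal V\}\le\big(\tfrac78\,2^{1/7}\big)^S\le e^{-S/30}.$$

Normalize Lebesgue measure so that the unit ball of $\|\cdot\|$ has volume $1$. The shell $25\le\|V\|\le27$ then has volume $27^D-25^D$, and Fubini's theorem gives

$$\mathbf E\{\mathrm{vol}\,\mathcal U+\mathrm{vol}\,\mathcal V\}\le27^De^{-S/30}. \tag{7}$$

Now suppose that (5) fails. After scaling, there is an $H$ with $\|H\|=26$ and $f_H(\xi^s)\le1$ for all $s$. For every $U$ in the unit ball, subadditivity gives

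$$25\le\|H+U\|\le27\qquad\text{and}\qquad N_5(H+U)\le N_4(U).$$

Hence $U\in\mathcal U$ or $H+U\in\mathcal V$. So the unit ball is covered by $\mathcal U$ and a translate of $\mathcal V$, which forces $\mathrm{vol}\,\mathcal U+\mathrm{vol}\,\mathcal V\ge1$. By (7) and Markov's inequality, this has probability at most $27^De^{-S/30}$. Since $30\ln27<100$, the bound is at most $\delta$ when $S\ge100D+30\ln(1/\delta)$.

It remains to see that the term $100D$ can be omitted when $k=1$. In that case the sample contains a point $\ge1$ and a point $\le-1$, except with probability at most $2(0.85)^S\le2\delta^4\le\delta$. When it does, homogeneity gives $f_H(\xi)\le|\xi|\max_sf_H(\xi^s)$ for all $H$ and $\xi$, and (5) follows. ∎

### 3.3 Proof of Proposition 1

**Part (i).** Fix a sample satisfying (5). By Lemma 2, it suffices to show that $\mathcal Y_{\Theta\sigma}\subset\mathcal X[\sigma,\epsilon]$ for this sample. We claim that for every $H$,

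$$H[\xi^s]\preceq I\ \text{ for all }s\quad\Rightarrow\quad\mathrm{Prob}\{H[\xi]\preceq\Theta I\}\ge1-\epsilon. \tag{8}$$

Indeed, the premise gives $\|H\|\le26$, so $\mathrm{Prob}\{f_H(\xi)>52\}\le1/4$. Take $r=\lceil\log_4(1/\epsilon)\rceil\le2\log_4(1/\epsilon)$, for which $208\sqrt r\le\Theta$. Lemma 1, applied to $B=\{f_H\le52\}$, gives $\mathrm{Prob}\{f_H(\xi)>\Theta\}\le4^{-r}\le\epsilon$. This proves (8).

Let $x\in\mathcal Y_{\Theta\sigma}$, and write $A=A_0(x)$ and $G_i=-\Theta\sigma A_i(x)$. Then $G[\xi^s]\preceq A$ for all $s$.

We check that $A\succeq0$. Applying (5) to $H=(a_1I,\dots,a_kI)$ shows that $\max_sa^T\xi^s>0$ for every nonzero $a\in\mathbf R^k$. So every linear form in $\xi$ is nonnegative at some scenario, and $v^TAv\ge\max_sv^TG[\xi^s]v\ge0$ for all $v\in\mathbf R^m$.

For $t>0$ we can therefore apply (8) to $H_i=(A+tI)^{-1/2}G_i(A+tI)^{-1/2}$. The conclusion reads

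$$\mathrm{Prob}\{A_{\xi,\sigma}(x)+tI\succeq0\}\ge1-\epsilon.$$

As $t\downarrow0$ these events decrease to $\{A_{\xi,\sigma}(x)\succeq0\}$. Hence $x\in\mathcal X[\sigma,\epsilon]$.

**Part (ii).** The set $B=\{\xi:A_{\xi,\kappa\Theta\sigma}(x)\succeq0\}$ is closed and convex, and $\mathrm{Prob}\{\xi\notin B\}\le\epsilon$. The point $x$ satisfies the $s$-th scenario constraint exactly when $\xi^s\in\kappa B$. Take $r=\lceil\ln(S/\delta)/\ln(1/\epsilon)\rceil$, so that $\kappa\ge4\sqrt r$ by (3). Lemma 1 gives

$$\mathrm{Prob}\{x\notin\mathcal Y_{\Theta\sigma}\}\le S\epsilon^r\le\delta.$$

**The optimal values.** By (i), the feasibility claim and the left inequality in (4) hold with probability at least $1-\delta/2$.

Let $\kappa$ be the right hand side of (3) with $\delta/2$ in place of $\delta$. The upper bound in (4) is then $c_*(\kappa\Theta\sigma,\epsilon)$, and we may assume that it is not $+\infty$. Choose a deterministic minimizing sequence $x_j\in\mathcal X\cap\mathcal X[\kappa\Theta\sigma,\epsilon]$. By (ii), each event $\{x_j\in\mathcal Y_{\Theta\sigma}\}$ has probability at least $1-\delta/2$. By Fatou's lemma, so does the event that infinitely many of them occur, and on that event $c^*\le\lim_je^Tx_j=c_*(\kappa\Theta\sigma,\epsilon)$. The two exceptional probabilities add up to at most $\delta$. ∎
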